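# Nonparametric Bandits with a Shared Index: Second-Order Regret and a Delayed Phase Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a single-index bandit, the mean reward of each arm is an unknown function of an unknown projection of a $d$-dimensional context. When every arm has its own projection, Ma and Cai showed that the dimension contributes $n(d/n)^{(1+\alpha)/2}$ to the minimax regret, where $\alpha$ is the margin exponent. This term does not depend on the smoothness of the links. We ask what happens when the arms share the projection, and find that smoothness then lowers the price of dimension.

We consider a fixed number of arms, links of Hölder smoothness $\beta\ge1$, $\alpha\in[0,1]$, and nondegenerate rank-monotone responses. The design is nondegenerate and sub-Gaussian, and the index has a density bounded above and below on an interval. For $\alpha\beta\le1$ and $d\le n/\log n$, the minimax regret is, up to logarithmic factors,
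$$
n^{1-\frac{(1+\alpha)\beta}{2\beta+1}}+n\Big(\frac dn\Big)^{\min\{1,\frac{(1+\alpha)\beta}{2}\}} .
$$
For $\alpha\beta>1$ the second term is $d$, and we determine the first as well. For example, with $\beta=2$ and no margin condition, $\sqrt{nd}$ is replaced by $d$, and the dimension is free up to $n^{3/5}$ instead of $n^{1/5}$. No regularity of the decision regions is assumed.

## 1. Introduction

A contextual bandit must learn which action suits which context while it acts. With many covariates and nonlinear rewards this requires structure, and the single-index model is among the simplest choices. In rounds $i=1,\dots,n$, the learner sees an i.i.d. context $X_i\in\mathbb R^d$, pulls an arm $\pi_i\in[K]$, and observes the reward $Y_i$ of that arm only. Arm $k$ has mean reward $g_k(x)=f_k(v_k^\top x)$, where the link $f_k$ and the index $v_k$ are unknown. The regret is
$$
\mathsf{Reg}(\pi)=\mathbb E\sum_{i=1}^n\Big(\max_k g_k(X_i)-g_{\pi_i}(X_i)\Big).
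$$

Ma and Cai [16] studied this problem for rank-monotone responses. For $\beta\ge1$, and for $\alpha\beta\le1$ or $\alpha=1$, they found that the minimax regret over their class is
$$
n^{1-\frac{(1+\alpha)\beta}{2\beta+1}}+n\Big(\frac dn\Big)^{\frac{1+\alpha}{2}} \tag{1}
$$
up to logarithmic factors. The second term is the cost of knowing the indices only to accuracy $\varepsilon=\sqrt{d/n}$.

Their Section 7 contains a remark about the hard instances. For $\beta>1$ and $\alpha<1$, the construction with a common index breaks down, because a smooth function cannot change sign both often and steeply. They therefore give the two arms different indices. Is this a limitation of one construction, or is a common index easier?

The common-index case is of interest in its own right. It describes *risk modeling* in medicine, where many covariates are summarized by one prognostic score and the benefit of treatment is taken to be a function of that score [14].

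We show that a common index is easier, by a polynomial factor. With distinct indices, an error $\varepsilon$ can change the *level* of the difference between two rewards. With a common index, it only changes the *argument* of that difference. The error then matters only within distance $\varepsilon$ of a change in the optimal arm, and a crossing of slope $s$ costs about $s\varepsilon^2$. Smoothness forces numerous crossings to be shallow, and their total cost turns out to be of order $\varepsilon^{\min\{2,(1+\alpha)\beta\}}$.

### 1.1 Main contribution

All results are proved under Assumptions 2.1–2.3, with $K$ fixed, $\beta\ge1$ and $\alpha\in[0,1]$.

- *Minimax regret.* We determine the minimax regret up to logarithmic factors for every such $(K,\alpha,\beta)$ and $2\le d\le n/\log n$ (Theorems 5.1 and 5.2). The lower bound needs the constant $\kappa$ of the class to be sufficiently small. The dimension contributes $n(d/n)^{\min\{1,(1+\alpha)\beta/2\}}$. Under the same assumptions, distinct indices cost at least a constant times $n(d/n)^{(1+\alpha)/2}$ once $d\ge26$ (Proposition 6.1).

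- *Bandits with an inexact index.* Given any score within $\varepsilon$ of the index, we lose only $\varepsilon^{\min\{2,(1+\alpha)\beta\}}$ per round beyond the one-dimensional rate, up to logarithms (Theorem 3.3). The error of the score may depend on the context arbitrarily. The algorithm uses histograms rather than local polynomials and does not need to know $\alpha$.

- *Index estimation at no extra cost.* By replaying past actions on contexts with nearly equal scores, we estimate the index at rate $\sqrt{d/n}$, up to logarithms, while at most doubling the regret (Theorem 4.1). No arm needs to be optimal on a set of positive probability.

### 1.2 Related literature

The shared-index model was introduced to bandits by Arya and Song [3]. They take Lipschitz links, bin along an estimated direction, and study batch constraints. At $\beta=1$ our rate coincides with (1), so the phenomenon studied here does not appear there. Dey, Danait, Bhore and Ghosh [7] consider a shared multi-index with shape constraints and treat the dimension as fixed. In [6, 13], each arm has its own feature vector and the link is common. Arya and Ong [2] combine a common link with distinct indices.

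A quadratic loss at a single transversal boundary is familiar from linear bandits [9] and also appears in [2]. Here there may be many boundaries, and no transversality or margin condition is required.

Our elimination scheme descends from the adaptive binning of Perchet and Rigollet [19]. Estimating contrasts by randomization, so that a baseline cancels, is the idea of action centering [10]. For $\alpha\beta\le1$ our first term is the classical one-dimensional rate [12, 19, 20], and its lower bound uses the standard bump construction.

The index estimator applies Han's rank criterion [11] to disjoint pairs, which makes it a maximum score estimator [17]. Such estimators ordinarily converge at a cube-root rate [15]. We restore the parametric rate by iterated matching on the current score, drawing on pairwise differencing [1] and on localization in active learning [4].

### 1.3 Organization

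Section 2 defines the model. Section 3 treats a given inexact score, and Section 4 shows how to learn one. Section 5 states the minimax rates, and Section 6 describes the phase transition. All proofs are in the Appendix.

### 1.4 Notation

We write $\Lambda=\log n$. Constants $c,C>0$ depend only on $K,\alpha,\beta$ and the constants $L,\kappa$ introduced below. We assume throughout that $n$ exceeds such a constant. For an interval $A$, $|A|$ is its length and $A^+$ is its closed $\varepsilon$-neighborhood.

## 2. Nonparametric Bandits with a Shared Index

Write $X=(Z,W)$ with $Z\in\mathbb R$ and $W\in\mathbb R^{d-1}$. The common index is
$$
U=Z+\theta^\top W,\qquad \|\theta\|_2\le1 .
$$
Let $\mathcal H(\beta,L)$ be the class of $L$-Lipschitz functions $f:\mathbb R\to[0,1]$ whose derivative of order $\ell=\lceil\beta\rceil-1$ is $(\beta-\ell)$-Hölder with constant $L$. The intermediate derivatives are then bounded, so $\mathcal H(\beta,L)\subset\mathcal H(\gamma,C)$ for $1\le\gamma\le\beta$. Fix $\kappa\in(0,1]$.

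**Assumption 2.1 (Design).**

1. $U$ is supported on a compact interval $I$, on which its density is at least $\kappa$.
2. Given $W$, the density of $U$ is at most $1/\kappa$. It is at least $\kappa$ on an interval $J$ of length $\kappa$ that does not depend on $W$.
3. $\operatorname{Cov}(W)\succeq\kappa I_{d-1}$, and $\|e^\top W\|_{\psi_2}\le1/\kappa$ for every unit vector $e$.

**Assumption 2.2 (Response).** For each arm $k$, the law of the reward $Y$ given $X$ depends only on $U$. Its mean is $f_k(U)$ with $f_k\in\mathcal H(\beta,L)$, and $\mathbb E[\exp\{\kappa(Y-f_k(U))^2\}\mid X]\le2$. For two independent observations from arm $k$ and $u\ge u'$ in $I$,
$$
\psi_k(u,u'):=\mathbb E[\operatorname{sgn}(Y-Y')\mid U=u,U'=u']\ \ge\ \kappa(u-u')\mathbb 1\{u-u'\le\kappa\}.
$$

For Bernoulli rewards, the last condition holds whenever $f_k$ has slope at least $\kappa$ on $I$. Define the *gaps* $G_k=\max_lf_l-f_k$.

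**Assumption 2.3 (Margin).** For all $s>0$, $\ \mathbb P(0<G_k(U)\le s\text{ for some }k)\le s^\alpha/\kappa$.

Let $\mathcal P$ be the class of distributions satisfying these assumptions. They are those of [16, Section 7], specialized to a common index, with two substantive differences. We take the support of the index to be an interval, where [16] allows a regular set. We also drop their Assumption 4.1, which requires each arm to have a substantial and regular optimal region.

## 3. Bandits with an Inexact Index

Suppose first that an approximation of the index is given.

**Definition 3.1.** A function $S$ of $X$ with values in an interval $[a,b]$ is an *$\varepsilon$-accurate score* if $[a,b]\subset I^+$ and $|S-U|\le\varepsilon$ on an event $E\in\sigma(X)$ with $\mathbb P(E^c)\le n^{-10}$.

### 3.1 Elimination by contrasts

Partition $[a,b]$ dyadically. The dyadic intervals of length $w\in[8\varepsilon,16\varepsilon)$ are called *atoms*. Let $Q$ be a sufficiently large power of two, depending only on $\beta,L,\kappa$.

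A *node* $(A,t,\mathcal K)$ consists of a dyadic interval with $|A|\ge Qw$, a level $t\in\{1,\frac12,\frac14,\dots\}$, and a set of active arms. Its relative width is $H=|A|/(b-a)$. The intervals of the current nodes always partition $[a,b]$.

> **Algorithm 1 (Elimination by contrasts).** Start from the node $([a,b],1,[K])$.
>
> 1. In each round, find the node with $S\in A$ and pull an arm uniformly from $\mathcal K$.
> 2. Divide $A$ into $Q$ equal cells. Wait until every cell has received $N_t=\lceil\Lambda^2/t^2\rceil$ rounds since the node was created. From the first $N_t$ rounds in each cell $B$, compute
> $$\widehat F_k(B)=\frac{|\mathcal K|}{N_t}\sum_iY_i\mathbb 1\{\pi_i=k\},\qquad \widehat G_k(B)=\max_{l\in\mathcal K}\widehat F_l(B)-\widehat F_k(B).$$
> 3. Delete from $\mathcal K$ every arm with $\min_B\widehat G_k(B)\ge t/8$.
> 4. If all remaining arms have $\max_B\widehat G_k(B)\le3t/8$, and $t\ge2H^\beta$, replace the node by $(A,t/2,\mathcal K)$.
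> 5. Otherwise *split* $A$ into halves, each inheriting $t$ and $\mathcal K$. If $|A|=Qw$, *freeze* the node instead. A frozen node performs only step 1.

Within a cell the individual rewards may vary by much more than $t$. Only their differences are estimated, and these vary slowly wherever they are small.

### 3.2 Theoretical properties

Call a closed interval *$t$-steep* if some $G_k$ takes on it both a value at most $t/6$ and a value at least $t/3$. The following lemma says that steep intervals are few, and that their slopes have a small sum.

**Lemma 3.2 (Steep intervals).** Let $1\le\gamma\le\beta$, $\alpha\gamma\le1$ and $0<t\le1$. If $I$ contains $N$ disjoint $t$-steep intervals of length at most $D$, then
$$
N\le C\log(e/t)\,t^{\alpha-1/\gamma},\qquad \frac{Nt}{D}\le C\log(e/t)\big(1+t^{1+\alpha-2/\gamma}\big).
$$

**Theorem 3.3 (Regret with an inexact index).** Consider a distribution in $\mathcal P$ and an $\varepsilon$-accurate score with $1/n\le\varepsilon\le c$. Let $1\le\gamma\le\beta$ and $\alpha\gamma\le1$. Over $m\le2n$ rounds, Algorithm 1 has regret at most
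$$
C\Lambda^5\Big(m^{1-\frac{(1+\alpha)\gamma}{2\gamma+1}}+m\,\varepsilon^{\min\{2,(1+\alpha)\gamma\}}\Big).
$$

## 4. Online Estimation of the Index

Forced exploration is too expensive here. Spending $N$ rounds on it and then paying $nd/N$ costs $\sqrt{nd}$, which is the term we wish to avoid. We use instead the fact that *every* arm carries information about $\theta$.

Set
$$
m_0=4\lceil d\Lambda^6\rceil,\qquad m_j=2^jm_0,\qquad \rho_j=\sqrt{d\Lambda^3/m_j},\qquad \varepsilon_j=\Lambda\rho_j .
$$
Let $\Theta$ be an $n^{-6}$-net of the unit ball of $\mathbb R^{d-1}$ with at most $(3n^6)^{d-1}$ points.

> **Algorithm 2 (Elimination with matched replay).** For epochs $j=0,1,\dots$:
>
> 1. *Learn for $m_j$ rounds.* If $j=0$, pull arm 1 and regard all contexts as lying in one atom. If $j\ge1$, run Algorithm 1 afresh with $\varepsilon=\varepsilon_j$ and the score $S_j$ obtained by clipping $Z+\widehat\theta_j^\top W$ to $[a_j,b_j]$.
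> 2. *Replay for $m_j/2$ rounds.* In the $i$-th replay round falling in a given atom, pull the arm used in the $i$-th learning round of that atom. The two rounds form a *pair*. If no such learning round exists, pull arm 1.
> 3. *Update the index.* Using the pairs formed in the first $m_j/4$ replay rounds, let $\widehat\theta_{j+1}$ maximize over $\Theta$
> $$\Gamma(\vartheta)=\sum_{\text{pairs}}\operatorname{sgn}(Y-Y')\operatorname{sgn}\{Z-Z'+\vartheta^\top(W-W')\}.$$
> 4. *Update the range.* Let $a_{j+1}$ and $b_{j+1}$ be the minimum and maximum of $Z+\widehat\theta_{j+1}^\top W$ over the last $m_j/4$ replay rounds.

If $[a_j,b_j]$ is too short to contain a node, the policy pulls arm 1 from then on.

**Theorem 4.1 (Estimation error).** For every distribution in $\mathcal P$, the following holds with probability at least $1-n^{-2}$. In each epoch $j\ge1$ that starts by round $n$, we have $\|\widehat\theta_j-\theta\|_2\le\rho_j$, and $S_j$ is $\varepsilon_j$-accurate.

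Up to logarithms, matching at accuracy $\rho$ produces accuracy $(\rho d/m)^{1/3}$. The parametric rate is the fixed point of this map.

## 5. Optimal Rates for the Regret

Define
$$
R_{\rm link}=\begin{cases}
n^{1-\frac{(1+\alpha)\beta}{2\beta+1}}, & \alpha\beta\le1,\\[2pt]
n^{\frac1{2+\alpha}}, & \alpha\beta>1,\ K\ge3,\\[2pt]
n^{\frac{q}{2q+1}}\ \text{ with } q=\lfloor1/\alpha\rfloor, & \alpha\beta>1,\ K=2,
\end{cases}
\qquad
R_{\rm index}=n\Big(\frac dn\Big)^{\min\{1,\frac{(1+\alpha)\beta}2\}} .
$$
Here $\lfloor\cdot\rfloor$ is the usual integer part.

### 5.1 Regret upper bound

**Theorem 5.1 (Upper bound).** Let $K\ge2$, $\beta\ge1$, $\alpha\in[0,1]$ and $2\le d\le n$. Algorithm 2, denoted by $\widehat\pi$, satisfies
$$
\sup_{\mathcal P}\mathsf{Reg}(\widehat\pi)\le C(\log n)^{11}\,(R_{\rm link}+R_{\rm index}).
$$

### 5.2 Regret lower bound

**Theorem 5.2 (Lower bound).** Let $K\ge2$, $\beta\ge1$, $\alpha\in[0,1]$ and $2\le d\le n/\log n$. There is $\kappa_0=\kappa_0(\alpha,\beta,L)>0$ such that, for $\kappa\le\kappa_0$,
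$$
\inf_\pi\sup_{\mathcal P}\mathsf{Reg}(\pi)\ge c\,(R_{\rm link}+R_{\rm index}).
$$

When $(1+\alpha)\beta<2$, the hard reward difference oscillates with period of order $\varepsilon=\sqrt{d/n}$ and amplitude of order $\varepsilon^\beta$. The links are known to the learner, but the phase of the oscillation at a new context is not. When $(1+\alpha)\beta\ge2$, a single transversal crossing is harder.

**Remark.** For $\alpha\beta>1$, $R_{\rm link}$ exceeds the first term of (1). This reflects the absence of Assumption 4.1 of [16]: an arm may now be optimal on a tiny set, or nowhere. The integer part for $K=2$ arises because the margin exponent of a single smooth contrast then improves automatically from $\alpha$ to $1/q$.

## 6. Phase Transition in Increasing Dimensions

For $\alpha\beta\le1$, the two models compare as follows, up to logarithmic factors.

| Indices | Dimension term | Dimension is free up to |
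|---|---|---|
| Distinct [16] | $n(d/n)^{(1+\alpha)/2}$ | $n^{1/(2\beta+1)}$ |
| Shared, $(1+\alpha)\beta\le2$ | $n(d/n)^{(1+\alpha)\beta/2}$ | $n^{(2\beta-1)/(2\beta+1)}$ |
| Shared, $(1+\alpha)\beta\ge2$ | $d$ | $n^{(\beta+1-\alpha\beta)/(2\beta+1)}$ |

With distinct indices, smoother links bring the transition forward. With a shared index and $\alpha=0$, the transition comes after $\sqrt n$ for every $\beta>3/2$.

The next result shows that the gain is due neither to the differences between our assumptions and those of [16], nor to better estimation of the rewards. Part (a) is the parametric lower bound of [16], verified under our assumptions.

**Proposition 6.1.** Let $26\le d\le n/\log n$ and $\kappa\le\kappa_0$.

(a) Suppose each arm may have its own index, with Assumptions 2.1 and 2.2 imposed armwise and Assumption 2.3 imposed on the gaps $\max_lg_l-g_k$. Then the minimax regret is at least $c\,n(d/n)^{(1+\alpha)/2}$.

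(b) For any policy and any estimator $\widehat e$ based on its $n$ rounds,
$$
\sup_{\mathcal P}\mathbb E\|\widehat e-(g_2-g_1)\|^2_{L_2(P_X)}\ge c\,d/n .
$$

For instance, take $\alpha=0$, $\beta=2$ and $d=n^{3/4}$. Reward differences cannot be estimated with error below $n^{-1/8}$, yet the regret per round is of order $n^{-1/4}$ up to logarithms.

## 7. Discussion

*Open problems.* (i) *Nearly shared indices.* The rates for indices that agree only up to a given tolerance, and the cost of not knowing that tolerance, are not determined here. (ii) *Many arms.* The constant in our proof of Lemma 3.2 grows exponentially in $K$. (iii) *Computation.* Algorithm 1 runs in polynomial time, but step 3 of Algorithm 2 is a nonconvex search for which we give no efficient method. (iv) *Rough links.* Our arguments do not cover $\beta<1$.

## Appendix A. Proofs

### A.1 Proof of Lemma 3.2

Put $\ell=\lceil\gamma\rceil-1$ and recall that $f_k\in\mathcal H(\gamma,C)$. Assumptions 2.1 and 2.3 give
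$$
\operatorname{Leb}\{u\in I:0<G_k(u)\le s\text{ for some }k\}\le Cs^\alpha. \tag{2}
$$
Assume $N\ge1$. Since the gaps are Lipschitz, $t\le CD$. At the cost of a factor $K$, assume that the same arm $k$ witnesses steepness on all the intervals. Write $e_l=f_l-f_k$, so that $G_k=\max_le_l$.

Arrange the intervals in groups of $2(\ell+1)^K$ consecutive ones, leaving a bounded number over. We claim that the convex hull of each group contains an interval $R$, of length $r$, such that
$$
t\le Cr^\gamma,\qquad t/D\le Cr^{\gamma-1},\qquad\text{almost every }u\in R\text{ has a gap in }(0,Cr^\gamma]. \tag{3}
$$

*Step 1: thinning the group.* Suppose that for some $l$ the equation $e_l=t/4$ has between $1$ and $\ell$ solutions in the hull of the current run of $s$ intervals. Delete the intervals containing a solution, cut the run at each solution, and keep the piece with the most intervals. Its size $s'$ satisfies $s'+1\ge(s+1)/(\ell+1)$, and its hull contains no solution.

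This can happen at most once for each $l$. We therefore end with a nonempty run whose hull $R_0$, of length $r_0$, contains for each $l$ either no solution or at least $\ell+1$. Let $O$ be the set of $l$ of the second kind.

*Step 2: the contrasts are small.* Take one interval of the run. It contains a point where all $e_l\le t/6$, and a point where some $e_{l_0}\ge t/3$. Hence $l_0\in O$, and $e_l<t/4$ throughout $R_0$ for $l\notin O$.

On some subinterval, $e_{l_0}$ passes between $t/6$ and $t/3$ without leaving that range. If $\gamma>1$, this gives a point $y$ with
$$
e_{l_0}(y)\ge t/6,\qquad |e_{l_0}'(y)|\ge t/(6D). \tag{4}
$$
If $\gamma=1$, choose $y$ satisfying the first inequality. The second requirement in (3) then reads $t\le CD$, which we already know, and the statements about derivatives below can be ignored.

For $l\in O$, Rolle's theorem shows that each derivative of $e_l-t/4$ of order $0,\dots,\ell$ vanishes somewhere in $R_0$. Consequently
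$$
|e_l-t/4|\le Cr_0^\gamma,\qquad |e_l'|\le Cr_0^{\gamma-1}\qquad\text{on }R_0 .
$$
Taking $l=l_0$ gives the first two requirements of (3) with $r=r_0$. It follows that $G_k$ and $G_l=G_k-e_l$, for $l\in O$, are at most $Cr_0^\gamma$ on $R_0$. At least one of these gaps is positive outside the set
$$
\mathcal T=\{u\in R_0:e_l(u)=0\text{ for all }l\in O\}.
$$
If $\mathcal T$ is finite, take $R=R_0$.

*Step 3: exact ties.* Otherwise, let $z$ be an accumulation point of $\mathcal T$ nearest to $y$. Let $R$ be the interval between $y$ and $z$, of length $r>0$. For $l\in O$, Rolle's theorem and continuity show that the derivatives of $e_l$ of order $0,\dots,\ell$ vanish at $z$. Thus $|e_l|\le Cr^\gamma$ and $|e_l'|\le Cr^{\gamma-1}$ on $R$.

With (4), this gives the first two requirements of (3). Since $e_l<t/4$ for $l\notin O$, the gaps $G_k$ and $G_l$, $l\in O$, are at most $Cr^\gamma$ on $R$. Finally, $\mathcal T\cap R$ is countable, because all its points other than $z$ are isolated. This proves the claim.

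*Step 4: summation.* The intervals $R$ from different groups are disjoint. By (2) and (3), at most $Cr^{\alpha\gamma-1}$ of them have length in $(r,2r]$. Only $C\log(e/t)$ dyadic values $r\in[ct^{1/\gamma},C]$ occur. Therefore
$$
N\le C+C\sum_rr^{\alpha\gamma-1},\qquad \frac{Nt}D\le C+C\sum_rr^{\gamma-1}r^{\alpha\gamma-1}.
$$
Bounding each summand by its value at an end of the range proves the lemma. ∎

### A.2 Proof of Theorem 3.3

*Step 1: conditioning.* Replace the context law by $\mathbb P'=\mathbb P(\cdot\mid E)$. This changes the regret by at most $m^2n^{-10}$. Now $|S-U|\le\varepsilon$ almost surely, and Assumption 2.3 holds with its constant doubled. Assumption 2.1 gives $\kappa/2\le b-a\le2/\kappa$ and
$$
c|A|\le\mathbb P'(S\in A)\le C|A|\qquad\text{for every dyadic }A\text{ with }|A|\ge w. \tag{5}
$$
For the lower bound in (5), note that $A$ shortened by $\varepsilon$ at each end lies in $I$.

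Every node satisfies $H^\beta\le t$, so there are $O(\Lambda)$ widths and $O(\Lambda)$ levels. Each pair $(A,t)$ occurs at most once.

*Step 2: invariants.* For $k,l\in\mathcal K$, the variables
$$
|\mathcal K|Y_i(\mathbb 1\{\pi_i=l\}-\mathbb 1\{\pi_i=k\})-(f_l-f_k)(U_i)
$$
are sub-Gaussian martingale differences along the rounds of a cell. Their average over $N_t$ rounds exceeds $t/100$ in absolute value with probability at most $2e^{-c\Lambda^2}$. By a union bound, with probability at least $1-n^{-3}$ this happens in no completed test. Call this the good event. Its complement contributes $O(1)$ to the regret.

We show that on the good event every node satisfies
$$
\mathcal K\text{ contains each arm that is optimal somewhere on }A^+,\qquad G_k\le t\text{ on }A^+\text{ for }k\in\mathcal K. \tag{6}
$$
This is true at the root. Suppose it holds at a node, and let $e=f_l-f_k$ with $k,l\in\mathcal K$. Then $|e|\le t$ on $A^+$, and $|A^+|^\beta\le Ct$.

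Let $p$ be the Taylor polynomial of $e$ of degree $\lceil\beta\rceil-1$ at a point of $A^+$. On $A^+$, the remainder $e-p$ is bounded by $Ct$ and has Lipschitz constant at most $C|A|^{\beta-1}\le Ct/|A|$. Markov's inequality for polynomials gives $|p'|\le Ct/|A|$.

Each cell has $|B^+|\le2|A|/Q$, so $e$ oscillates on $B^+$ by at most $Ct/Q$. This is at most $t/100$ for large $Q$. Using the first part of (6), we obtain
$$
|\widehat G_k(B)-G_k(u)|\le t/50\qquad\text{for all }u\in B^+,\ k\in\mathcal K .
$$
Hence a deleted arm has a positive gap throughout $A^+$. When the level is lowered, the remaining gaps are at most $3t/8+t/50<t/2$. Splitting clearly preserves (6), and the induction is complete.

If a node with $t\ge2H^\beta$ splits or freezes, some remaining arm has an estimated gap below $t/8$ in one cell and above $3t/8$ in another. Thus
$$
\text{a split or freeze with }t\ge2H^\beta\text{ implies that }A^+\text{ is }t\text{-steep}. \tag{7}
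$$

Among dyadic intervals of a given length, the sets $A^+$ form two disjoint families, and only the first and last can leave $I$. Steepness also forces $t\le C|A|$. So the bounds of Lemma 3.2, with $D=2|A|$, apply to the number of intervals $A$ of that length with $A^+$ $t$-steep.

*Step 3: the regret.* Put
$$
h=\max\{m^{-1/(2\gamma+1)},\varepsilon\},\qquad \tau=h^\gamma,\qquad C_1=2(32Q/\kappa)^\beta .
$$
Then $mh\tau^2\ge1$. Let $\mathcal M_t$ be the event that some gap at $U$ lies in $(0,t]$. By (6), a round served at level $t$ costs at most $t\mathbb 1_{\mathcal M_t}$.

By (5), an unfrozen node serves in expectation at most $\sum_BN_t/\mathbb P'(S\in B\mid S\in A)\le CN_t$ rounds. By Wald's identity, its expected cost is at most
$$
C\Lambda^2t^{-1}\,\mathbb P'(\mathcal M_t\mid S\in A). \tag{8}
$$
We divide the rounds into four classes.

(i) *Levels $t\le C_1\tau$.* By the margin condition, these rounds cost at most $Cm\tau^{1+\alpha}$.

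(ii) *Unfrozen nodes with $t>C_1\tau$ and $H\ge h$.* Summing (8) over the intervals of one width gives $C\Lambda^2t^{\alpha-1}/H$. Since $\alpha\le1$, the total over widths and levels is at most
$$
C\Lambda^3\tau^{\alpha-1}/h\le C\Lambda^3m\tau^{1+\alpha}.
$$

(iii) *Unfrozen nodes with $t>C_1\tau$ and $H<h$.* The parent interval was split at a level $t'\ge t>2(2H)^\beta$. By (7), its $\varepsilon$-neighborhood is $t'$-steep. Apply the first bound of Lemma 3.2 and sum over $t'$ and over widths. The intervals in this class then belong to a deterministic collection of size at most $C\Lambda^3\tau^\alpha/h$.

By (8), each such interval costs at most $C\Lambda^2/\tau$ over all its levels. The total is at most $C\Lambda^5m\tau^{1+\alpha}$.

(iv) *Frozen nodes with $t>C_1\tau$.* Here $H\le32Q\varepsilon/\kappa$, so $t\ge2H^\beta$ and (7) applies. Each such node costs at most $Cm\varepsilon t$ in expectation. The second bound of Lemma 3.2, with $D\asymp\varepsilon$, bounds the total by
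$$
C\Lambda m\varepsilon^2\sum_{\text{dyadic }t\in[\tau,1]}\big(1+t^{1+\alpha-2/\gamma}\big)\le C\Lambda^2m\varepsilon^2\Big(1+\frac{\tau^{1+\alpha}}{h^2}\Big)\le C\Lambda^2m(\varepsilon^2+\tau^{1+\alpha}).
$$

Adding the four bounds and substituting $\tau=h^\gamma$ proves the theorem. ∎

### A.3 Proof of Theorem 4.1

If $m_0>n$ there is nothing to prove. Otherwise, every epoch that starts by round $n$ has $m_j\le2n$, and we may let the last epoch run to its end. For $j\ge1$ we have $1/n\le\varepsilon_j\le\Lambda^{-1/2}$.

We prove by induction that $\|\widehat\theta_j-\theta\|_2\le\rho_j$ and that $S_j$ is $\varepsilon_j$-accurate with an event $E\in\sigma(W)$. Each step fails with probability at most $Cn^{-4}$.

Condition on the past and on success so far. For $j\ge1$, pass to $\mathbb P'=\mathbb P(\cdot\mid E)$ as before. Since $E\in\sigma(W)$, the law of $U$ given $W$ is unchanged. Projections of $W$ still have bounded fourth moments, and by Cauchy–Schwarz $\operatorname{Cov}(W)\succeq(\kappa/2)I_{d-1}$. For $j=0$, let $\mathbb P'=\mathbb P$ and set $w=\kappa$.

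*Step 1: the pairs.* Let $M=m_j/4$. For $j\ge1$, call an atom *central* if it lies in $J$. For $j=0$, call the single atom central.

By (5), each atom receives at least $cm_j\varepsilon_j\ge c\Lambda^5$ learning rounds in expectation, and the central atoms have total probability at least $c$. Chernoff's bound shows that, with probability at least $1-n^{-4}$, every replay round has a partner and at least $cM$ of the first $M$ pairs are central.

Condition on a sequence of atoms for which this holds. The contexts are then independent, each with law $\mathbb P'$ conditioned on its atom. The arm of a learning round depends only on the atoms, on earlier learning rounds, and on fresh randomization. This gives the following property.

> **(P)** Order the pairs by their learning rounds. Given all earlier learning rounds, their replays, and the current arm, the two members of a pair are independent observations from that arm, conditioned on their common atom.

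*Step 2: the law of one pair.* Let $V=U-U'$ and $\Omega=W-W'$. Let $\nu$ be the law of the difference of two independent draws of $W$ from $\mathbb P'$, with no conditioning on an atom. We claim that
$$
\operatorname{Law}(V,\Omega)\le\frac Cw\operatorname{Leb}\otimes\nu\quad\text{for every pair},\qquad
\operatorname{Law}(V,\Omega)\ge\frac cw\operatorname{Leb}|_{[-w/2,w/2]}\otimes\nu\quad\text{for central pairs}. \tag{9}
$$
For $j=0$ this follows directly from Assumption 2.1(2).

For $j\ge1$, let $A$ be the atom. By (5), the law of $(U,W)$ given $S\in A$ is at most $(C/w)\operatorname{Leb}|_{A^+}\otimes\mathbb P'_W$. If $A$ is central, this law is at least $(c/w)\operatorname{Leb}|_{A^-}\otimes\mathbb P'_W$. Here $A^-$ is $A$ shortened by $\varepsilon$ at each end, so $|A^-|\ge3w/4$. Taking the difference of two independent copies gives (9).

*Step 3: the criterion.* Fix $\vartheta\in\Theta$. Put
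$$
r=\|\vartheta-\theta\|_2,\qquad s=\min\{r,w\},\qquad \zeta=(\vartheta-\theta)^\top\Omega .
$$
A pair contributes $\xi=\operatorname{sgn}(Y-Y')\{\operatorname{sgn}V-\operatorname{sgn}(V+\zeta)\}$ to $\Gamma(\theta)-\Gamma(\vartheta)$. This vanishes unless $V$ lies between $0$ and $-\zeta$. By (9), that event has probability at most $Cs/w$.

Assumption 2.2 shows that $\xi$ has nonnegative conditional mean. For a central pair, Assumption 2.2 and (9) bound this mean below by
$$
\frac cw\,\mathbb E_\nu\min\{|\zeta|,w/2\}^2\ \ge\ \frac{cs^2}w .
$$
The last step is the Paley–Zygmund inequality, using $\mathbb E_\nu\zeta^2\ge\kappa r^2$ and $\mathbb E_\nu\zeta^4\le Cr^4$.

Freedman's inequality [8] bounds a martingale with bounded increments and predictable variance at most $\sigma^2$ by $C(\sigma\sqrt x+x)$, with probability at least $1-e^{-x}$. Apply it through (P), with $x=Cd\Lambda$, and take a union bound over $\Theta$. With probability at least $1-n^{-4}$, for all $\vartheta\in\Theta$,
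$$
\Gamma(\theta)-\Gamma(\vartheta)\ge\frac{cMs^2}w-C\sqrt{\frac{Mxs}w}-Cx .
$$
Since $s\le1$, the right side is positive once $s^3\ge Cwx/M$.

This condition holds whenever $r>\rho_{j+1}$. Indeed, $w\ge\rho_{j+1}$, so $s\ge\rho_{j+1}$. For $j\ge1$ we have $wx/M\le C\rho_j^3/\Lambda$. For $j=0$ we have $wx/M\le C\Lambda^{-5}$, while $\rho_1^3\asymp\Lambda^{-9/2}$.

A net point $\theta^\circ$ within $n^{-6}$ of $\theta$ has $\Gamma(\theta^\circ)=\Gamma(\theta)$, except with probability $CMn^{-6}/w\le Cn^{-4}$. Hence $\|\widehat\theta_{j+1}-\theta\|_2\le\rho_{j+1}$.

*Step 4: the range.* Return to the original law. Put $\varepsilon=\varepsilon_{j+1}$ and $E=\{|(\widehat\theta_{j+1}-\theta)^\top W|\le\varepsilon/4\}$. For a fresh context, $\mathbb P(E^c)\le2e^{-c\Lambda^2}\le n^{-10}$.

The last $m_j/4$ contexts are independent of $\widehat\theta_{j+1}$. With probability at least $1-n^{-4}$, they all satisfy $E$, and each endpoint of $I$ is within $\varepsilon/4$ of one of their indices. Then $a_{j+1}$ and $b_{j+1}$ are within $\varepsilon/2$ of the endpoints of $I$, and $|S_{j+1}-U|\le3\varepsilon/4$ on $E$.

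This completes the induction. A union bound over the $O(\Lambda)$ epochs finishes the proof. ∎

### A.4 Proof of Theorem 5.1

Epoch 0 costs at most $Cd\Lambda^6\le C\Lambda^6R_{\rm index}$. The failure events of Section A.3 cost $O(1)$ in total.

Property (P) holds equally for the pairs in the second half of the replay. So, given the atoms, a replay round has the same expected regret as its partner. Each learning round is replayed at most once, and hence replay at most doubles the regret.

Apply Theorem 3.3 in each epoch with $\gamma=\min\{\beta,1/\alpha\}$, where $1/0=\infty$. Since $\alpha\le1$, we have $\gamma\ge1$ and
$$
\min\{2,(1+\alpha)\gamma\}=\min\{2,(1+\alpha)\beta\}.
$$
Substitute $\varepsilon_j^2=d\Lambda^5/m_j$ and sum over the $O(\Lambda)$ epochs. This gives
$$
\mathsf{Reg}(\widehat\pi)\le C\Lambda^{11}\Big(n^{1-\frac{(1+\alpha)\gamma}{2\gamma+1}}+R_{\rm index}\Big),
$$
which is the theorem unless $K=2$ and $\alpha\beta>1$.

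In that case it suffices to show that the margin condition holds with exponent $1/q$ and a larger constant. That constant does not affect $Q$, and we can repeat the argument with $(\alpha,\gamma)$ replaced by $(1/q,q)$.

Let $e=f_2-f_1$, and assume $e\not\equiv0$ on $I$. Put $\beta'=\min\{\beta,q+1\}$. Then $\alpha\beta'>1$ and $\lceil\beta'\rceil-1=q$.

First, $e$ has finitely many zeros in $I$. If not, take $y\in I$ with $e(y)\ne0$, and let $z$ be an accumulation point of the zeros nearest to $y$. Between $z$ and $y$, we have $0<|e(u)|\le C|u-z|^{\beta'}$ almost everywhere. By (2), $r\le Cr^{\alpha\beta'}$ for all small $r$, which is impossible.

Next fix $u\in I$ and let $\Delta(u)=\max_{0\le j\le q}|e^{(j)}(u)|$. On a subinterval of $I$ of length $r\le\kappa$ containing $u$, Taylor's theorem gives $|e|\le C(\Delta(u)+r^{\beta'})$. So (2) yields
$$
r\le C(\Delta(u)+r^{\beta'})^\alpha .
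$$
Taking $r$ to be a small constant gives $\Delta(u)\ge c$.

The derivatives $e^{(j)}$, $j\le q$, have a modulus of continuity depending only on the class. Thus $I$ splits into boundedly many intervals, on each of which $|e^{(j)}|\ge c/2$ for a single $j\le q$.

For $j\ge1$, the sublevel set estimate [5] states that $|e^{(j)}|\ge c/2$ on an interval implies $\operatorname{Leb}\{|e|\le s\}\le Cs^{1/j}$ there. For $j=0$ the sublevel set is empty when $s<c/2$. Hence $\mathbb P(|e(U)|\le s)\le Cs^{1/q}$, as required. ∎

### A.5 Proof of Theorem 5.2

*The design.* Define a law $P^0$ as an equal mixture of two components:

- $W=0$ and $Z\sim\operatorname{Unif}[-2,2]$;
- $W\sim N(0,I_{d-1})$ and, independently, $Z\sim\operatorname{Unif}[-1,1]$.

For $\theta=0$, it satisfies Assumption 2.1 with $I=[-2,2]$ and $J\subset[-\frac12,\frac12]$, when $\kappa$ is small.

*The rewards.* Rewards are Bernoulli with links $f_k=f_0+\lambda e_k$. The baseline $f_0\in\mathcal H(\beta,L/2)$ takes values in $[0.4,0.6]$ and has constant slope $\mu>0$ on $I$. Arms not mentioned below have $e_k\equiv-3$. The other perturbations satisfy $|e_k|\le2$, and their Lipschitz and Hölder constants are bounded in terms of $\beta$. Polynomial perturbations are cut off smoothly outside $I$.

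For a small constant $\lambda$, all links lie in $\mathcal H(\beta,L)$, take values in $[\frac14,\frac34]$, and have slope at least $\mu/2$ on $I$. Since $\psi_k(u,u')=f_k(u)-f_k(u')$, Assumption 2.2 holds. Kullback–Leibler divergences between rewards are at most a constant times the squared difference of their means.

*Bumps.* Suppose $\alpha\beta\le1$ and $r\le1/8$. Put $\varphi(u)=(u(1-u))_+^\beta$ and $M=1+\lceil r^{\alpha\beta-1}/8\rceil$. For $\omega\in\{\pm1\}^M$, let
$$
e_\omega(u)=r^\beta\sum_{i=1}^M\omega_i\,\varphi(u/r-i+1).
$$
This function is supported on $[0,Mr]\subset[0,\frac12]$, where
$$
|e_\omega(u)|\ge\{\operatorname{dist}(u,r\mathbb Z)/2\}^\beta. \tag{10}
$$
Therefore $\operatorname{Leb}\{0<|e_\omega|\le s\}\le M\min\{4s^{1/\beta},r\}\le Cs^\alpha$, which verifies Assumption 2.3.

*Step 1: $R_{\rm link}$ when $\alpha\beta\le1$.* Take $\theta=0$, $e_1=0$, $e_2=e_\omega$ and $r=cn^{-1/(2\beta+1)}$. Flipping one sign changes the law of the history by divergence at most $Cnr^{2\beta+1}\le1/2$.

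By Pinsker's inequality, the probabilities of choosing a wrong arm on that bump, under the two signs, sum to at least $1/2$. On the middle half of the bump an error costs at least $cr^\beta$. Averaging over $\omega$ gives regret at least $cnMr^{1+\beta}\ge cnr^{(1+\alpha)\beta}$, which is of order $R_{\rm link}$.

*Step 2: $R_{\rm link}$ when $\alpha\beta>1$.* Let $\bar\alpha=\alpha$ if $K\ge3$, and $\bar\alpha=1/q$ if $K=2$. Put $\delta=n^{-1/(2+\bar\alpha)}$, $\theta=0$ and $x=u+2$. Define two instances, indexed by a sign, by $e_1=0$ and
$$
K\ge3:\quad e_2=\pm\delta,\quad e_3=(x-\delta^\alpha)/4;\qquad\qquad K=2:\quad e_2=\pm\delta-(x/4)^q .
$$
Consider the set where some gap lies in $(0,\lambda s]$, with $s\le1$. For $K\ge3$, it has length at most $8s$ if $s<\delta$, and at most $\delta^\alpha+8s$ otherwise. For $K=2$, it has length at most $4(2s)^{1/q}$. So Assumption 2.3 holds.

Under the minus sign, every pull of arm 2 costs at least $\lambda\delta$. Under the plus sign, every other arm costs at least $\lambda\delta/2$ when $x\le\delta^{\bar\alpha}$.

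Let $N_2$ count the pulls of arm 2. If $\mathbb E_-N_2\ge c_2\delta^{-2}$, the regret under the minus sign is at least $c/\delta$. Otherwise, the divergence between the two histories is at most $Cc_2$. For small $c_2$, the inequalities of Markov and Pinsker then give
$$
\mathbb P_+(N_2\le\delta^{-2}/32)\ge3/4 .
$$
With probability at least $3/4$, the number of contexts with $x\le\delta^{\bar\alpha}$ is at least $n\delta^{\bar\alpha}/16=\delta^{-2}/16$. So the regret under the plus sign is at least $c/\delta$. Finally, $1/\delta=R_{\rm link}$.

*Step 3: $R_{\rm index}$.* For $d\le24$ we have $R_{\rm index}\le CR_{\rm link}$, so let $p=d-1\ge24$. Put $\varepsilon=c_1\sqrt{d/n}$ for a small constant $c_1$.

The Varshamov–Gilbert lemma [18, Lemma 4.7] gives at least $e^{p/8}$ points of $\{\pm1\}^p$ with pairwise Hamming distances at least $p/4$. Scaling by $\varepsilon/\sqrt p$ gives a family of parameters with
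$$
\|\theta\|_2=\varepsilon,\qquad \varepsilon\le\|\theta-\theta'\|_2\le2\varepsilon\quad(\theta\ne\theta').
$$
The links are the same for all $\theta$. Take $e_1=0$. If $(1+\alpha)\beta\ge2$, take $e_2(u)=u/2$. Otherwise $\alpha\beta<1$, and we take $e_2=e_\omega$ with alternating signs and $r=4\varepsilon$.

For parameter $\theta$, the design is $P^0$ conditioned on $|\theta^\top W|\le1/8$, and the resulting instance belongs to $\mathcal P$. Since $d\le n/\log n$, the discarded event has probability at most $2e^{-1/(128\varepsilon^2)}\le2n^{-3}$. We may therefore compute under $P^0$, at a cost of $2/n$ in regret.

Under $P^0$, the divergence between the histories for $\theta$ and $\theta'$ is at most $Cn\varepsilon^2\le p/32$. By Fano's inequality, any test of $\theta$ errs with average probability at least $1/2$. Applying this to the test that minimizes the loss gives the following statement.

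> **(F)** Suppose nonnegative losses satisfy $\mathcal L_\theta(\mathsf d)+\mathcal L_{\theta'}(\mathsf d)\ge2s$ for every decision $\mathsf d$ and all $\theta\neq\theta'$. Then any decision based on at most $n$ rounds has expected loss at least $s/2$, on average over $\theta$.

Let $\mathsf d$ be a randomized rule for one round and $\mathcal L_\theta$ its expected regret. Fix $\theta\ne\theta'$, and write $\zeta=(\theta'-\theta)^\top W$ and $U'=U+\zeta$. With probability at least $c$, the context comes from the Gaussian component and satisfies
$$
\varepsilon\le|\zeta|\le2\varepsilon,\qquad |\theta^\top W|\le1/8. \tag{11}
$$
Given such a $W$, the index $U$ has density $1/2$ on $[-\frac78,\frac78]$.

Let $z$ be a sign change of $e_2$. Thus $z=0$ in the linear case, and $z\in\{r,\dots,(M-1)r\}$ in the oscillating case. With conditional probability $|\zeta|/4\ge\varepsilon/4$, the point $z$ lies in the middle half of the segment from $U$ to $U'$. These events are disjoint for different $z$.

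On each of them, $e_2(U)$ and $e_2(U')$ have opposite signs. Both have magnitude at least $\varepsilon/8$ in the linear case, and at least $(\varepsilon/8)^\beta$ in the oscillating case, by (10). Every arm is then wrong under at least one of $\theta$ and $\theta'$. Hence
$$
\mathcal L_\theta(\mathsf d)+\mathcal L_{\theta'}(\mathsf d)\ge
\begin{cases}c\,\varepsilon^2 & \text{in the linear case},\\ c\,(M-1)\varepsilon^{1+\beta}\ge c\,\varepsilon^{(1+\alpha)\beta} & \text{in the oscillating case}.\end{cases}
$$
Applying (F) in every round and summing gives regret at least $cR_{\rm index}$. ∎

### A.6 Proof of Proposition 6.1

(a) Modify the Gaussian component of $P^0$ by writing $W=(W_0,W^\circ)$, with $W^\circ\sim N(0,I_{d-2})$. Let $W_0$ be independent, equal to $0$ with probability $\varepsilon^\alpha/2$, and a random sign otherwise.

Use the packing above with $p=d-2$, and condition on $|\theta^\top W^\circ|\le1/8$. Arm 2 has index parameter $(1/4,\theta)$, and all other arms have parameter $0$. Arms 1 and 2 both have link $f_0$, and the others have link $f_0-3\lambda$. Then
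$$
g_2-g_1=\mu(W_0/4+\theta^\top W^\circ).
$$
For small $s$, a gap lies in $(0,s]$ with probability at most $C\varepsilon^\alpha\min\{1,s/\varepsilon\}\le Cs^\alpha$. So all the assumptions hold.

Before conditioning, $\theta^\top W^\circ$ and $\theta'^\top W^\circ$ are normal with variance $\varepsilon^2$ and correlation at most $1/2$. With probability at least $c\varepsilon^\alpha$, we therefore have $W_0=0$, the first in $[\varepsilon,2\varepsilon]$, and the second in $[-2\varepsilon,-\varepsilon]$. Thus $\mathcal L_\theta+\mathcal L_{\theta'}\ge c\varepsilon^{1+\alpha}$, and (F) completes the proof as before.

(b) The linear instances of Step 3 belong to $\mathcal P$ for every $\alpha\le1$. On the event (11), their reward differences under $\theta$ and $\theta'$ differ by at least $\lambda\varepsilon/2$. Apply (F) to the squared $L_2(P^0)$ loss, which gives the lower bound $c\varepsilon^2$. We may clip $\widehat e$ to $[-1,1]$, so conditioning the design changes the risk by only $O(n^{-2})$. ∎
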